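\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Exact Renyi Differential Privacy of the Subsampled Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
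\maketitle

\begin{abstract}
We consider distributed learning in which, in every round, a server receives the shuffled $\eps_0$-locally private reports of $k$ clients drawn without replacement from $n$. Girgis, Data and Diggavi gave upper and lower bounds on the Renyi differential privacy (RDP) of such a round, whose leading terms differ by a factor of about $8e^{\eps_0}$. We compute the worst-case RDP, over all discrete randomizers and all neighboring datasets, \emph{exactly and at finite $n$} in a wide range of parameters. For $\eps_0>\log2$ it equals the divergence of ternary randomized response on an explicit pair of datasets, for every $k\le n$ and every order $2\le\lambda\le n/C(\eps_0)$. This includes the shuffle model without subsampling. For $\eps_0<\log2$ and a small sampling rate, the lower bound of Girgis, Data and Diggavi is the exact answer at every order $\lambda\ge2$. For $\eps_0>\log2$ and a small sampling rate, the worst case changes from ternary to binary randomized response within a window of $O(k)$ orders, and we show that this window cannot be removed. For all $k<n$ we also give an upper bound by a finite formula, which is tight up to a lower-order change in $k$.
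\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server trains a model by repeatedly asking clients for gradients. If the server is not trusted, each client can protect its gradient with a locally differentially private (LDP) randomizer. Two more sources of randomness strengthen this protection. Only a random sample of the clients is contacted in a round, and their reports can be passed through a shuffler that hides who sent what \cite{EFM19,CSU19}. Training takes many rounds, so the privacy of one round is conveniently measured by Renyi differential privacy (RDP) \cite{Mir17}, which adds up under composition.

Girgis, Data and Diggavi \cite{GDD21} studied the RDP of this subsampled shuffle mechanism for an arbitrary discrete $\eps_0$-LDP randomizer. When $k$ of $n$ clients are sampled and $k$ is large, the leading terms of their upper and lower bounds at order $\lambda$ are
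\[
\frac{4\lambda k(e^{\eps_0}-1)^2}{n^2}\qquad\text{and}\qquad\frac{\lambda k(e^{\eps_0}-1)^2}{2e^{\eps_0}n^2}.
\]
Any slack in the upper bound reduces, in proportion, the number of rounds that a privacy budget allows. Later analyses of shuffling are much tighter, but they still give bounds or asymptotic expressions. In this paper we ask which randomizer and which pair of datasets are the worst for given $n$, $k$, $\eps_0$ and $\lambda$. We obtain the following results.

\begin{itemize}[leftmargin=*]
\item For all $k<n$, we bound the RDP by a maximum over five explicit distributions on the plane, one choice for each report (Theorem~\ref{thm:upper}). No other clients are discarded or revealed as ``non-clones'' in this reduction. The bound is tight up to a change of $O(\sqrt{k\log k})$ in $k$, uniformly in $n$, $\eps_0$ and $\lambda$ (Theorem~\ref{thm:lower}).

\item We solve this maximization and obtain the exact RDP. Theorem~\ref{thm:exact} gives explicit conditions under which the worst case is ternary randomized response ($\eps_0>\log2$) or binary randomized response ($\eps_0<\log2$). For example, when $n=10^6$, $k=10^3$ and $\eps_0=2$, it covers all orders from $2$ to $14{,}000$. For small sampling rates, Theorem~\ref{thm:all} covers all orders $\lambda\ge2$ outside one short window.

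\item For $\eps_0>\log2$ we extend the exact formula to $k=n$, the ordinary shuffle model (Theorem~\ref{thm:full}). The reduction is no longer free in this case. We show, using a correlation bound for permanents, that its cost is smaller than what is lost by deviating from ternary randomized response.
\end{itemize}

\paragraph{Related work:} We describe the closest results and the ideas that we borrow.
\begin{itemize}[leftmargin=*]
\item \textit{Upper bounds for shuffling:} The RDP of the shuffle model was studied in \cite{GDDSK21}. Feldman, McMillan and Talwar introduced the clone reduction \cite{FMT21} and proved the order-optimal bound $O(\lambda e^{\eps_0}/n)$ for $\eps_0>1$ and $\lambda=O(n/(\eps_0e^{\eps_0}))$ \cite{FMT23}. Their stronger reduction is proved in \cite{FMT23} for a class of randomizers and conjectured there in general. Other refinements build on clones \cite{Wang23} or on the privacy blanket \cite{BBGN19,SCW26}. These results can be combined with subsampling theorems \cite{WBK19,ZDW22}. Where our exact results apply, no bound valid for all $\eps_0$-LDP randomizers can be smaller than ours; see also Remark~\ref{rem:compare}.

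\item \textit{Lower bounds and asymptotics:} Randomized response, on datasets in which all the other clients hold the same value, is the usual source of lower bounds \cite{GDD21,FMT23,SCW26}. So our extremal examples are known. To our knowledge, their exact optimality is new. Takagi and Liew \cite{TL26} obtain asymptotic upper and lower bounds in terms of ``shuffle indices'', and Shvets \cite{Shv26a} obtains asymptotics for datasets of fixed composition. Shvets \cite[Appendix D]{Shv26b} also shows that binary randomized response is extremal when one of the two datasets is constant, and that this does not extend to arbitrary neighbors.

\item \textit{Techniques:} Lemma~\ref{lem:replace} is one step of reservoir sampling \cite{Vit85}. Closely related couplings are used in \cite{EFM19,WBK19,BKM20}, and sums of independent likelihood ratios also describe random allocation \cite{FS26}. Lemma~\ref{lem:five} is a three-input form of the reduction to staircase mechanisms \cite{KOV14}. The proof of Lemma~\ref{lem:perm} combines the clone idea of \cite{FMT21} with Alexandrov's inequality \cite{vL81}.
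\end{itemize}

\paragraph{Paper organization:} Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:numerics} evaluates them. Sections~\ref{sec:upper}--\ref{sec:full} prove Theorems~\ref{thm:upper}--\ref{thm:full} in order. Appendix~\ref{app:remarks} proves the claims made in the remarks.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Throughout, $\eps_0>0$, and the order $\lambda\ge2$ is a real number. Let $\Phi(u,v)=u^\lambda v^{1-\lambda}$ for $u,v>0$. This function is convex and homogeneous of degree one.

\begin{defn}[LDP]
A randomizer $\calR:\calX\to\calY$, with $\calY$ countable, is $\eps_0$-LDP if $\Pr[\calR(d)=z]\le e^{\eps_0}\Pr[\calR(d')=z]$ for all $d,d'\in\calX$ and $z\in\calY$.
\end{defn}
All output laws of such a randomizer have the same support, which we take to be $\calY$.

\begin{defn}[RDP \cite{Mir17}]
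For laws $P,Q$ with a common countable support, let
\[
G(P,Q)=\sum_z\Phi(P(z),Q(z)),\qquad D_\lambda(P\|Q)=\frac{\log G(P,Q)}{\lambda-1}.
\]
A mechanism $\calM$ is $(\lambda,\eps)$-RDP if $D_\lambda(\calM(\calD)\|\calM(\calD'))\le\eps$ whenever the datasets $\calD,\calD'$ are neighbors, that is, differ in one entry.
\end{defn}
The functional $G$ is jointly convex and does not increase under post-processing.

\subsection{Problem formulation}
Let $1\le k\le n$ and $\gamma=k/n$. On input $\calD=(d_1,\dots,d_n)$, the \emph{subsampled shuffle mechanism} $\calM$ draws a uniformly random $k$-tuple $(i_1,\dots,i_k)$ of distinct indices in $[n]$. It releases $(\calR(d_{i_1}),\dots,\calR(d_{i_k}))$, using independent randomness for each report. This is the mechanism of \cite{GDD21}. We want to compute
\[
\eps^*_{n,k}(\lambda)=\sup D_\lambda(\calM(\calD)\|\calM(\calD')),
\]
where the supremum is over all $\calX$ and $\calY$, all $\eps_0$-LDP randomizers, and all neighbors. We abbreviate
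\begin{gather*}
a=e^{\eps_0},\qquad b=a-1,\qquad c=\frac ba,\qquad \sigma^2=\frac{b^2}{a},\qquad \rho=\log\frac{2a}{a+2},\qquad \chi=\max\Big\{\frac{b^2}{a},\frac{2b^2}{a+2}\Big\},\\
N=n-ck,\qquad \eta=\frac{(\lambda+1)b}{N}.
\end{gather*}
Note that $N\ge\max\{n-k,n/a\}$, and that $\rho$ has the sign of $\eps_0-\log2$.

\paragraph{Five extremal laws.} Let $\calK$ be the set of points $(x,y)$ for which $1+x$, $1+y$ and $\frac{1+x}{1+y}$ all lie in $[1/a,a]$. It is a hexagon. The following table lists its vertices and defines five mean-zero laws on them.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
 &(b,0)&(0,b)&(b,b)&(-c,0)&(0,-c)&(-c,-c)\\\hline
\mu_1&0&\frac1{a+1}&0&0&\frac a{a+1}&0\\
\mu_2&\frac1{a+1}&0&0&\frac a{a+1}&0&0\\
\mu_3&\frac1{a+2}&\frac1{a+2}&0&0&0&\frac a{a+2}\\
\mu_4&0&0&\frac1{2a+1}&\frac a{2a+1}&\frac a{2a+1}&0\\
\mu_5&0&0&\frac1{a+1}&0&0&\frac a{a+1}
\end{array}
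\]
Let $\calV$ be the set of mixtures of $\mu_1,\dots,\mu_5$. For mean-zero laws $\nu_1,\dots,\nu_k$ on $\calK$, define
\begin{equation}\label{eq:F}
F(\nu_1,\dots,\nu_k)=\E\,\Phi\Big(1+\frac1n\sum_{j=1}^kX_j,\ 1+\frac1n\sum_{j=1}^kY_j\Big),\qquad (X_j,Y_j)\sim\nu_j\text{ independent}.
\end{equation}
The function $F$ is symmetric, and affine in each argument.

\paragraph{Randomized response.} For $\tau=2,3$, let $\eps_\tau(\lambda)=\frac1{\lambda-1}\log F(\mu_\tau,\dots,\mu_\tau)$. Explicitly,
\begin{align*}
\eps_2(\lambda)&=\frac1{\lambda-1}\log\E\Big[\Big(1+\frac{bm-c(k-m)}{n}\Big)^{\lambda}\Big],\\
\eps_3(\lambda)&=\frac1{\lambda-1}\log\E\Big[\Big(1+\frac{bm_1-cm_3}{n}\Big)^{\lambda}\Big(1+\frac{bm_2-cm_3}{n}\Big)^{1-\lambda}\Big],
\end{align*}
where $m\sim\mathrm{Bin}(k,\frac1{a+1})$ and $(m_1,m_2,m_3)\sim\mathrm{Mult}(k;\frac1{a+2},\frac1{a+2},\frac a{a+2})$. Recall that randomized response outputs its input with probability $a$ times that of each other symbol. As we will see in Section~\ref{sec:lower}, $\eps_2$ is the divergence of binary randomized response on the datasets $(0,\dots,0,1)$ and $(0,\dots,0,0)$. For integer $\lambda$ it is the lower bound of \cite[Theorem 2]{GDD21}. Likewise, $\eps_3$ is the divergence of ternary randomized response on $(3,\dots,3,1)$ and $(3,\dots,3,2)$.

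\section{Main Results}\label{sec:main}

We first give an upper and a lower bound that hold for every $\eps_0$ and every order. We then turn to the exact value.

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $1\le k<n$, $\eps_0>0$ and $\lambda\ge2$,
\begin{equation}\label{eq:upper}
\eps^*_{n,k}(\lambda)\ \le\ \bar\eps_{n,k}(\lambda):=\frac1{\lambda-1}\log\max_{\tau_1,\dots,\tau_k\in[5]}F(\mu_{\tau_1},\dots,\mu_{\tau_k})\ \le\ \frac{\lambda k\chi}{2N^2}\,e^{\eta}.
\end{equation}
\end{theorem}

By symmetry, the maximum is over the number of times each of the five laws is used.

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $1\le k'\le k\le n$, $\eps_0>0$ and $\lambda\ge2$,
\[
\eps^*_{n,k}(\lambda)\ge\max\{\eps_2(\lambda),\eps_3(\lambda)\}\qquad\text{and}\qquad
\eps^*_{n,k}(\lambda)\ge\Big(1-5e^{-\frac{2(k-k')^2}{25k}}\Big)\,\bar\eps_{n,k'}(\lambda).
\]
\end{theorem}

In particular, for large $k<n$, the true value lies between $(1-1/k)\bar\eps_{n,k'}$ and $\bar\eps_{n,k}$, where $k'=k-O(\sqrt{k\log k})$. The next three theorems leave no gap.

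\begin{theorem}[Exact RDP]\label{thm:exact}
Let $1\le k<n$ and $\lambda\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps_0>\log2$ and $\lambda+1\le\frac{\rho N}{5b}\min\{1,\frac Nk\}$, then $\eps^*_{n,k}(\lambda)=\eps_3(\lambda)$.
\item If $\eps_0<\log2$, $k\le n/12$ and $\lambda+1\le|\rho|N/5$, then $\eps^*_{n,k}(\lambda)=\eps_2(\lambda)$.
\end{enumerate}
\end{theorem}

The minimum in (i) equals $1$ when $k\le n/2$.

\begin{theorem}[Exact RDP at All Orders]\label{thm:all}
For every $\eps_0\ne\log2$ there are constants $\gamma_0,C,C'>0$, depending only on $\eps_0$, such that the following holds for all $1\le k\le\gamma_0n$ and $\lambda\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps_0<\log2$, then $\eps^*_{n,k}(\lambda)=\eps_2(\lambda)$.
\item If $\eps_0>\log2$, the equation $\frac{e^t+ae^{-t/a}}{a+1}=\frac{e^t+e^{-t}+a}{a+2}$ has a unique positive root $t^*$. With $\lambda^*=t^*n/b$,
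\[
\eps^*_{n,k}(\lambda)=\begin{cases}\eps_3(\lambda)&\text{if }\lambda\le\lambda^*-Ck,\\ \eps_2(\lambda)&\text{if }\lambda\ge\lambda^*+Ck.\end{cases}
\]
For the remaining orders, $\eps_2(\lambda)\le\eps^*_{n,k}(\lambda)\le(1+C'\gamma)\,\eps_2(\lambda)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact RDP of the Shuffle Model]\label{thm:full}
For every $\eps_0>\log2$ there is a constant $C$, depending only on $\eps_0$, such that $\eps^*_{n,k}(\lambda)=\eps_3(\lambda)$ for all $2\le\lambda\le n/C$ and all $1\le k\le n$, including $k=n$.
\end{theorem}

\begin{remark}[Comparison with earlier bounds]\label{rem:compare}
For small $\gamma$ and $\eta$, the closed form in \eqref{eq:upper} is smaller than the leading term $4\lambda kb^2/n^2$ of \cite[Theorem 1]{GDD21} by a factor of about $\min\{8a,4(a+2)\}$. For $4\le k\le n/2$, the bound $\bar\eps_{n,k}$ is at most the bound of that theorem for every $\eps_0$ and every integer order (Appendix~\ref{app:remarks}).

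The constant $\chi$ is the value of $\sum_z(p(z)-q(z))^2/r(z)$ for the worse of the two randomized responses. Here $p,q$ are the laws of the report that changes and $r$ is the law of the other reports. The conjectured reduction of \cite{FMT23} uses $p\propto(a,1,0)$, $q\propto(1,a,0)$ and $r\propto(1,1,a-1)$. For this triple the same sum is $2b^2/(a+1)$, which exceeds $\chi$ for every $\eps_0$.
\end{remark}

\begin{remark}[Scope]\label{rem:scope}
Two of the restrictions above are unavoidable (Appendix~\ref{app:remarks}). First, $1/12$ in Theorem~\ref{thm:exact}(ii) cannot be replaced by any number above $1/3$. Second, in the window of Theorem~\ref{thm:all}(ii) it can happen that $\eps^*_{n,k}>\max\{\eps_2,\eps_3\}$. We do not determine the exact value outside the ranges of Theorems~\ref{thm:exact}--\ref{thm:full}, for instance at $\eps_0=\log2$. We have not computed the constants in Theorems~\ref{thm:all} and~\ref{thm:full}.
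\end{remark}

\begin{remark}[Private learning]
The CLDP-SGD algorithm analyzed in \cite{GDD21} is an adaptive composition of $T$ subsampled shuffle mechanisms. By \cite[Proposition 1]{Mir17} it is $(\lambda,T\eps^*_{n,k}(\lambda))$-RDP. Our results can therefore be substituted into the privacy part of \cite[Theorem 3]{GDD21}, and the convergence part is unaffected. For general compositions, $T\eps^*_{n,k}(\lambda)$ is optimal, since Renyi divergence is additive over independent repetitions.
\end{remark}

\section{Numerical Results}\label{sec:numerics}

Table~\ref{tab} evaluates the formulas at five parameter settings taken from \cite{GDD21}. The last two rows are the settings of their MNIST experiments. At $\lambda=2$, the closed form in \eqref{eq:upper} already improves their upper bound by factors between about $19$ and $112$. The last column shows orders for which Theorem~\ref{thm:exact}(i) certifies that $\eps_3(\lambda)$, a sum of $O(k^2)$ terms, is the exact RDP.

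\begin{table}[ht]
\centering
\begin{tabular}{ccc|ccc|c}
\toprule
$\eps_0$&$n$&$k$&Lower, \cite{GDD21}&Closed form \eqref{eq:upper}&Upper, \cite{GDD21}&Exact for\\
\midrule
$1$&$10^6$&$10^3$&$1.09\cdot10^{-9}$&$1.25\cdot10^{-9}$&$2.36\cdot10^{-8}$&$\lambda\le16{,}000$\\
$2$&$10^6$&$10^3$&$5.52\cdot10^{-9}$&$8.71\cdot10^{-9}$&$3.25\cdot10^{-7}$&$\lambda\le14{,}000$\\
$3$&$10^6$&$10^3$&$1.81\cdot10^{-8}$&$3.31\cdot10^{-8}$&$3.70\cdot10^{-6}$&$\lambda\le6{,}200$\\
$1.5$&$6\cdot10^4$&$10^4$&$7.51\cdot10^{-6}$&$1.37\cdot10^{-5}$&$2.69\cdot10^{-4}$&$\lambda\le970$\\
$2$&$6\cdot10^4$&$2\cdot10^3$&$3.07\cdot10^{-6}$&$5.12\cdot10^{-6}$&$1.81\cdot10^{-4}$&$\lambda\le820$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\eps^*_{n,k}(2)$, rounded to three digits, and orders at which $\eps^*_{n,k}=\eps_3$.}\label{tab}
\end{table}

\section{Proof of Theorem~\ref{thm:upper}: Upper Bound}\label{sec:upper}

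The proof has three steps. We pass to independent reports, reduce each report to five cases, and estimate the effect of one report.

Fix $\calR$ and neighbors $\calD,\calD'$, which we may assume differ in the last entry. Let $p$ and $q$ be the laws of $\calR(d_n)$ and $\calR(d'_n)$, and let $r_i$ be the law of $\calR(d_i)$ for $i<n$. For an output law $r$ of $\calR$, let $\nu_r$ be the law of
\[
\Big(\frac{p(z)}{r(z)}-1,\ \frac{q(z)}{r(z)}-1\Big),\qquad z\sim r.
\]
It has mean zero, and it is supported on $\calK$ because $\calR$ is $\eps_0$-LDP. For a $k$-tuple $\br=(s_1,\dots,s_k)$ of output laws, define a law on $\calY^k$ by
\[
P_{\br}(\bz)=\Big(1-\frac kn+\frac1n\sum_{j=1}^k\frac{p(z_j)}{s_j(z_j)}\Big)\prod_{j=1}^ks_j(z_j),
\]
and define $Q_{\br}$ with $q$ in place of $p$. To sample from $P_{\br}$, draw $z_j\sim s_j$ independently and then, with probability $\gamma$, redraw one uniformly chosen coordinate from $p$. By the homogeneity of $\Phi$,
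\begin{equation}\label{eq:GF}
G(P_{\br},Q_{\br})=F(\nu_{s_1},\dots,\nu_{s_k}).
\end{equation}

\begin{lemma}[Random Replacement]\label{lem:replace}
Let $k<n$ and $\br=(r_{i_1},\dots,r_{i_k})$, where $(i_1,\dots,i_k)$ is a uniformly random tuple of distinct indices in $[n-1]$. Then $\calM(\calD)=\E P_{\br}$ and $\calM(\calD')=\E Q_{\br}$.
\end{lemma}
\begin{proof}
With probability $\gamma$, replace a uniformly chosen entry of the tuple by $n$. It suffices to show that the result is a uniform tuple of distinct indices in $[n]$. Let $A$ be the number of $k$-tuples of distinct indices in $[n-1]$. A tuple that avoids $n$ has probability $(1-k/n)/A$. A tuple that contains $n$ arises from $n-k$ initial tuples, so it has probability $(n-k)/(nA)$. These are equal.
\end{proof}

The diagonal $x=y$ joins two vertices of $\calK$ and cuts it into two quadrilaterals, which we call its \emph{halves}.

\begin{lemma}[Reduction to Five Laws]\label{lem:five}
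Let $\nu$ be a mean-zero discrete law on $\calK$. There is $\nu'\in\calV$ such that $\E_\nu f\le\E_{\nu'}f$ for every continuous $f$ that is convex on each half of $\calK$.
\end{lemma}
\begin{proof}
Write each point of $\calK$ as a convex combination of the vertices of a half that contains it, and distribute its mass accordingly. The resulting law $\nu'$ has mean zero, and it satisfies the inequality by Jensen's inequality.

Write the masses of $\nu'$, in the order of the table, as $\alpha_1,\alpha_2,\alpha_3,a\beta_1,a\beta_2,a\beta_3$. Since $ac=b$, the mean-zero condition says that $\alpha_1-\beta_1=\alpha_2-\beta_2=\beta_3-\alpha_3$. Subtract from $\nu'$ the laws $\mu_2,\mu_1,\mu_5$ with weights $(a+1)\min\{\alpha_i,\beta_i\}$ for $i=1,2,3$, respectively. What remains is a nonnegative multiple of $\mu_3$ if $\alpha_1\ge\beta_1$, and of $\mu_4$ otherwise.
\end{proof}

By Lemma~\ref{lem:replace}, the convexity of $G$, and \eqref{eq:GF},
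\[
G(\calM(\calD),\calM(\calD'))\le\max_{i_1,\dots,i_k}F(\nu_{r_{i_1}},\dots,\nu_{r_{i_k}}).
\]
The integrand in \eqref{eq:F} is convex in each $(X_j,Y_j)$. So Lemma~\ref{lem:five} lets us replace the arguments, one at a time, by elements of $\calV$ without decreasing $F$. As $F$ is affine in each argument, the first inequality in \eqref{eq:upper} follows.

For the second inequality, and for later use, we allow $k\le n$. Put $(U_j,V_j)=(n,n)+\sum_{i\le j}(X_i,Y_i)$, so that $F=\E\Phi(U_k,V_k)/n$. For $j<k$ we have $U_j,V_j\in[N+c,\,n+kb]$. For $u,v\ge N+c$, define
\[
g_\tau(u,v)=\E_{\mu_\tau}\frac{\Phi(u+X,v+Y)}{\Phi(u,v)}.
\]
If $(x,y)$ is a vertex of $\calK$, $t\in[0,1]$ and $\alpha,\beta\in[0,\lambda+1]$, then
\begin{equation}\label{eq:eta}
e^{-\eta}\le(1+tx/u)^{\alpha}(1+ty/v)^{-\beta}\le e^{\eta}.
\end{equation}
Indeed, $\log(1+tx/u)$ and $\log(1+ty/v)$ lie in $[-c/N,b/N]$, and they never have opposite signs. Direct computation gives the quadratic forms $S_\tau(s,t)=\sigma^{-2}\,\E_{\mu_\tau}(sX-tY)^2$:
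\begin{equation}\label{eq:S}
S_1=t^2,\quad S_2=s^2,\quad S_5=(s-t)^2,\quad S_3=\frac{a(S_1+S_2)+S_5}{a+2},\quad S_4=\frac{S_1+S_2+aS_5}{2a+1}.
\end{equation}

\begin{lemma}[Effect of One Report]\label{lem:one}
Let $(X,Y)\sim\mu_\tau$, and let $\vartheta$ be independent with density $2(1-t)$ on $[0,1]$. For $u,v\ge N+c$,
\begin{equation}\label{eq:taylor}
g_\tau(u,v)-1=\binom\lambda2\,\E\Big[\Big(\frac Xu-\frac Yv\Big)^2\Big(1+\frac{\vartheta X}u\Big)^{\lambda-2}\Big(1+\frac{\vartheta Y}v\Big)^{-\lambda-1}\Big].
\end{equation}
Consequently, $g_\tau(u,v)-1$ is within a factor $e^{\eta}$ of $\binom\lambda2\sigma^2S_\tau(1/u,1/v)$.
\end{lemma}
\begin{proof}
Let $h(t)=(1+tX/u)^\lambda(1+tY/v)^{1-\lambda}$. Then
\[
h''(t)=\lambda(\lambda-1)(X/u-Y/v)^2(1+tX/u)^{\lambda-2}(1+tY/v)^{-\lambda-1}.
\]
Since $\E h'(0)=0$, Taylor's formula gives $\E h(1)=1+\frac12\E h''(\vartheta)$, which is \eqref{eq:taylor}. The last claim follows from \eqref{eq:eta}.
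\end{proof}

Each $S_\tau$ is convex, so its maximum on $[0,1/N]^2$ is attained at a corner. By \eqref{eq:S}, this gives $\sigma^2S_\tau(1/u,1/v)\le\chi/N^2$. Conditioning on one report at a time, we obtain $F(\mu_{\tau_1},\dots,\mu_{\tau_k})\le\big(1+\binom\lambda2\chi e^\eta/N^2\big)^k$. Taking logarithms completes the proof of Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}: Lower Bound}\label{sec:lower}

Let $\mu\in\calV$. Consider the randomizer with inputs $1,2,3$ that outputs the vertex $(x,y)$ with respective probabilities
\[
p(x,y)=(1+x)\mu(x,y),\qquad q(x,y)=(1+y)\mu(x,y),\qquad r(x,y)=\mu(x,y).
\]
These are probability laws because $\mu$ has mean zero, and the randomizer is $\eps_0$-LDP by the definition of $\calK$. For $\mu=\mu_3$ it is ternary randomized response. For $\mu=\mu_2$ we have $q=r$, and it is binary randomized response.

On the datasets $(3,\dots,3,1)$ and $(3,\dots,3,2)$, the mechanism has laws $P_{(r,\dots,r)}$ and $Q_{(r,\dots,r)}$, also when $k=n$. By \eqref{eq:GF},
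\begin{equation}\label{eq:attain}
\eps^*_{n,k}(\lambda)\ge\frac1{\lambda-1}\log F(\mu,\dots,\mu)\qquad\text{for every }\mu\in\calV.
\end{equation}
This proves the first claim.

For the second claim we may assume that $\beta:=5e^{-2(k-k')^2/(25k)}<1$. Let $\bar F$ be the maximum that defines $\bar\eps_{n,k'}$, and suppose that a maximizer uses $\mu_\tau$ exactly $k'_\tau$ times. Take $\mu=\sum_\tau w_\tau\mu_\tau$ with $kw_\tau=k'_\tau+(k-k')/5$. Then $F(\mu,\dots,\mu)=\E F(\mu_{\tau_1},\dots,\mu_{\tau_k})$, where the $\tau_j$ are independent with law $w$.

By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every $\tau$ occurs at least $k'_\tau$ times. By Jensen's inequality, $F\ge1$, and appending a mean-zero argument does not decrease $F$. Hence $F(\mu,\dots,\mu)\ge\beta+(1-\beta)\bar F\ge\bar F^{1-\beta}$. Now \eqref{eq:attain} completes the proof.

\section{Proof of Theorem~\ref{thm:exact}: Exact RDP}\label{sec:exact}

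We show that one of the five laws is the best choice for the last argument of $F$, whatever the other arguments are. By symmetry, all arguments can then be replaced by that law, one at a time. So $\bar\eps_{n,k}$ equals $\eps_3$ or $\eps_2$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the result.

Fix $k\le n$ and $\nu_1,\dots,\nu_{k-1}\in\calV$. Write $(U,V)=(U_{k-1},V_{k-1})$ and $\Phi=\Phi(U,V)$. Define $\Delta_\tau$ by
\begin{equation}\label{eq:Delta}
nF(\nu_1,\dots,\nu_{k-1},\mu_\tau)=\E[\Phi\,g_\tau(U,V)]=\E\Phi+\binom\lambda2\sigma^2\Delta_\tau.
\end{equation}
By Lemma~\ref{lem:one}, $\Delta_\tau$ is within a factor $e^\eta$ of $\E[\Phi\,S_\tau(1/U,1/V)]$. This expectation is a linear combination of
\[
M_0=\E[\Phi/U^2],\qquad M_1=\E[\Phi/(UV)],\qquad M_2=\E[\Phi/V^2].
\]
The ratio $U/V$ can be far from $1$, so the best law for a given value of $(U,V)$ may depend on that value. The next lemma shows that the three averages are nevertheless close.

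\begin{lemma}[Balanced Moments]\label{lem:balance}
Let $\omega=\frac kN\cdot\frac{2b}{a+1}\,e^\eta(e^\eta-1)$. Then $|M_{i+1}-M_i|\le\omega\min\{M_i,M_{i+1}\}$ for $i=0,1$.
\end{lemma}
\begin{proof}
Let $h=U^{\lambda-2+i}V^{-\lambda-i}$. Then $M_{i+1}=\E[Uh]$ and $M_i=\E[Vh]$, and both are at least $N\,\E h$. Let $h_j$ be the value of $h$ when the summand $(X_j,Y_j)$ is left out. It is independent of $(X_j,Y_j)$, and $e^{-\eta}\le h/h_j\le e^\eta$ by \eqref{eq:eta}. Each of the five laws has $\E|X-Y|\le\frac{2b}{a+1}$. As $X_j-Y_j$ has mean zero,
\[
|M_{i+1}-M_i|=\Big|\sum_{j<k}\E[(X_j-Y_j)(h-h_j)]\Big|\le\frac{2b}{a+1}(e^\eta-1)\sum_{j<k}\E h_j\le\omega N\,\E h.\qedhere
\]
\end{proof}

In particular,
\begin{equation}\label{eq:M}
\E[\Phi S_1]=M_2\le(1+\omega)M_1,\qquad \E[\Phi S_2]=M_0\le(1+\omega)M_1,\qquad 0\le\E[\Phi S_5]\le2\omega M_1,
\end{equation}
where the forms are evaluated at $(1/U,1/V)$, and $\E[\Phi S_5]=M_0-2M_1+M_2$.

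\subsection{The ternary case}
Let $\kappa=\max\{1,k/N\}$. The hypothesis of part (i) is $5\kappa\eta\le\rho$, so part (i) follows from the next lemma.

\begin{lemma}\label{lem:ternary}
If $a>2$ and $5\kappa\eta\le\rho$, then $\Delta_3\ge M_1$, and $\Delta_\tau\le e^{5\kappa\eta-\rho}\Delta_3$ for $\tau\ne3$.
\end{lemma}
\begin{proof}
For $s\ge1$ we have $2s(s-1)\le s^3-1$. With Bernoulli's inequality, this gives $1+\omega\le1+\kappa(e^{3\eta}-1)\le e^{3\kappa\eta}$. In particular $\omega<1$, because $e^\rho<2$.

By \eqref{eq:S} and $M_0+M_2\ge2M_1$, we have $\Delta_3\ge e^{\rho-\eta}M_1\ge M_1$. By \eqref{eq:M}, $\E[\Phi S_\tau]\le(1+\omega)M_1$ for $\tau=1,2,5$. The same holds for $\tau=4$, because the coefficients of $S_4$ in \eqref{eq:S} add up to at most $1$. Hence, for $\tau\neq3$,
\[
\Delta_\tau\le e^{\eta+3\kappa\eta}M_1\le e^{2\eta+3\kappa\eta-\rho}\Delta_3\le e^{5\kappa\eta-\rho}\Delta_3.\qedhere
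\]
\end{proof}

\subsection{The binary case}
Assume the hypotheses of part (ii). Then $b<1$, $c<\frac12$, $\sigma^2<\frac12$ and $|\rho|\le\frac{2-a}{2}\le\frac12$. It follows that
\[
\frac{\lambda+1}N\le\frac1{10},\qquad \eta\le\frac{b|\rho|}5\le\frac1{40},\qquad e^{2\eta}<1.06,\qquad N\ge\frac{23n}{24},\qquad k(n+k)\le\frac{N^2}{10}.
\]
Put $\theta=(\lambda+1)\sigma^2/(n+k)$. Using $e^\eta(e^\eta-1)\le\eta e^{2\eta}$ and $\frac{2b^2}{a+1}\le\frac43\sigma^2$, we get
\begin{equation}\label{eq:omega}
\omega\le\eta\qquad\text{and}\qquad\omega\le1.42\,\frac{(\lambda+1)\sigma^2k}{N^2}\le0.142\,\theta.
\end{equation}

The laws $\mu_1$ and $\mu_2$ tie at second order when $U=V$, so we return to \eqref{eq:taylor}. Let $X^*$ equal $b$ with probability $\frac a{a+1}$ and $-c$ otherwise. This is the law of $X$ under $\mu_2$, reweighted by $X^2/\sigma^2$. Let $\xi=\vartheta X^*$, where $\vartheta$, $X^*$ and $(U,V)$ are independent. Then
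\[
\Delta_2=\E\big[\Phi\,U^{-2}(1+\xi/U)^{\lambda-2}\big],\qquad \Delta_1=\E\big[\Phi\,V^{-2}(1+\xi/V)^{-\lambda-1}\big].
\]
Moreover, $\E\xi=\sigma^2/3$ and $\E\xi^2=\sigma^2(1+\sigma^2)/6\le\sigma^2/4$.

Fix $u,v\in[N+c,n+k]$. Since $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$, we have $\E\log(1+\xi/u)\ge0$. By Jensen's inequality $\E(1+\xi/u)^{\lambda-2}\ge1$, and so $\Delta_2\ge M_0$. Next, Taylor's formula and $\frac{\lambda+2}{v}\le\frac2{15}$ give
\[
\E(1+\xi/v)^{-\lambda-1}\le1-\frac{(\lambda+1)\sigma^2}{3v}+\frac{(\lambda+1)(\lambda+2)\sigma^2}{8v^2}e^{2\eta}\le1-0.31\,\frac{(\lambda+1)\sigma^2}{v}\le e^{-0.31\theta}.
\]
By Lemma~\ref{lem:balance} and \eqref{eq:omega},
\[
\Delta_1\le e^{-0.31\theta}M_2\le e^{2\omega-0.31\theta}M_0\le\Delta_2.
\]

Finally, by \eqref{eq:S} and \eqref{eq:M}, the ratios $\E[\Phi S_\tau]/M_1$ for $\tau=3,4,5$ are at most
\[
\frac{2a(1+\omega)+2\omega}{a+2},\qquad\frac{2(1+\omega)+2a\omega}{2a+1},\qquad2\omega.
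\]
Each of these is at most $e^\rho(1+2\omega)$. Since $M_1\le e^\omega M_0\le e^\omega\Delta_2$, we get $\Delta_\tau\le e^{\rho+\eta+3\omega}\Delta_2$. This is at most $\Delta_2$, because $\eta+3\omega\le4\eta\le|\rho|=-\rho$. The proof of Theorem~\ref{thm:exact} is complete.

\section{Proof of Theorem~\ref{thm:all}: All Orders}\label{sec:all}

In this section all constants depend only on $\eps_0$, and $\gamma$ is sufficiently small. Let $t=\lambda b/n$. There is a constant $t_0>0$ such that Theorem~\ref{thm:exact} applies whenever $t\le t_0$. For $t\ge t_0$ we compare the functions $g_\tau$ pointwise. By \eqref{eq:Delta}, if one $g_\tau$ is the largest on all of $[N+c,n+kb]^2$, then $(\mu_\tau,\dots,\mu_\tau)$ maximizes $F$.

Let $\phi_\tau(t)=\E_{\mu_\tau}e^{t(X-Y)/b}$. Thus $\phi_1(t)=\phi_2(-t)$, $\phi_5=1$, and
\[
\phi_2(t)=\frac{e^t+ae^{-t/a}}{a+1},\qquad\phi_3(t)=\frac{e^t+e^{-t}+a}{a+2},\qquad\phi_4(t)=\frac{a(e^{t/a}+e^{-t/a})+1}{2a+1}.
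\]

\begin{lemma}\label{lem:approx}
Uniformly in $\lambda\ge2$ and $u,v\in[N+c,n+kb]$,
\[
(1+b/u)^{-\lambda}g_\tau(u,v)=e^{-t}\phi_\tau(t)+O(\gamma).
\]
\end{lemma}
\begin{proof}
We compare the two sides vertex by vertex. The vertex $(b,0)$ contributes the same amount to both. For any other vertex $(x,y)$, the number $s=1-(x-y)/b$ is at least $c$. Since $u,v=n(1+O(\gamma))$ and $1/n\le\gamma$,
\[
(1+b/u)^{-\lambda}(1+x/u)^\lambda(1+y/v)^{1-\lambda}=\exp\big(-st+O(\gamma(1+t))\big).
\]
For small $\gamma$, this differs from $e^{-st}$ by $O(\gamma(1+t)e^{-ct/2})=O(\gamma)$.
\end{proof}

\begin{lemma}\label{lem:cross}
For $t>0$ we have $\phi_2>\max\{\phi_1,\phi_4,\phi_5\}$. Let $\psi=\phi_2-\phi_3$. If $a<2$, then $\psi>0$ on $(0,\infty)$. If $a>2$, then $\psi$ has exactly one positive zero $t^*$, and $\psi'(t^*)>0$.
\end{lemma}
\begin{proof}
Every $\phi_\tau$ is $1+O(t^2)$ at $0$. For $j\ge2$, the coefficient of $t^j/j!$ in $\phi_2$ is $\frac{1+(-1)^ja^{1-j}}{a+1}>0$. This settles the comparison with $\phi_1$ and $\phi_5$. The corresponding coefficient in $\phi_4$ is $0$ for odd $j$ and $\frac{2a^{1-j}}{2a+1}$ for even $j$, which is smaller.

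The function $\psi$ is a nonzero combination of four exponentials with distinct exponents. By Rolle's theorem it has at most three real zeros, counted with multiplicity. We have $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\frac{2-a}{a(a+2)}$, and $\psi(t)\to\pm\infty$ as $t\to\pm\infty$. So there is exactly one more zero, and it is simple. It is negative if $a<2$. If $a>2$, it is positive, and $\psi$ changes from negative to positive there.
\end{proof}

As $t\to\infty$, $e^{-t}\phi_\tau(t)$ tends to $\frac1{a+1}$ for $\tau=2$, to $\frac1{a+2}$ for $\tau=3$, and to $0$ otherwise. By Lemma~\ref{lem:cross}, the function $e^{-t}(\phi_2-\phi_\tau)$ is therefore bounded below by a positive constant on $[t_0,\infty)$ for $\tau=1,4,5$, and also for $\tau=3$ if $a<2$. For these $\tau$, Lemma~\ref{lem:approx} gives $g_2\ge g_\tau$. This proves (i).

Now let $a>2$, and decrease $t_0$ so that $t_0<t^*$. The same reasoning gives $e^{-t}|\psi(t)|\ge c_0\min\{1,|t-t^*|\}$ on $[t_0,\infty)$, for a constant $c_0>0$. Choose $C$ large. By Lemma~\ref{lem:approx}, $g_2-g_3$ has the sign of $t-t^*$ whenever $t\ge t_0$ and $|t-t^*|\ge Cb\gamma$. The last condition is $|\lambda-\lambda^*|\ge Ck$, so the two equalities in (ii) follow.

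For the remaining orders, $t=t^*+O(\gamma)$ and $(1+b/u)^\lambda=e^{t^*}+O(\gamma)$. Hence both $g_2$ and $\max_\tau g_\tau$ equal $\phi_2(t^*)+O(\gamma)$. Conditioning on one report at a time, both $(\lambda-1)\eps_2(\lambda)$ and $(\lambda-1)\bar\eps_{n,k}(\lambda)$ equal $k(\log\phi_2(t^*)+O(\gamma))$. Since $\phi_2(t^*)>1$, their ratio is $1+O(\gamma)$. This completes the proof of Theorem~\ref{thm:all}.

\section{Proof of Theorem~\ref{thm:full}: The Shuffle Model}\label{sec:full}

In this section all constants depend only on $\eps_0$, and $\lambda/n$ is sufficiently small. In particular, $n$ is large. Since $N\ge n/a$, Theorem~\ref{thm:exact}(i) covers all $k<n$. So let $k=n$.

Lemma~\ref{lem:replace} now fails, because there are only $n-1$ other clients to fill $n$ positions. We will add a fictitious client and bound the resulting error. Keep the notation $p,q,r_1,\dots,r_{n-1}$ of Section~\ref{sec:upper}. Write $\Sh(s_1,\dots,s_m)$ for the law of independent samples from $s_1,\dots,s_m$ in uniformly random order. Its value at $\bz$ is $\per\big((s_i(z_l))_{i,l}\big)/m!$. Put
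\[
P=\Sh(p,r_1,\dots,r_{n-1}),\qquad P_j=\Sh\big(p,(r_i)_{i<n,\,i\ne j}\big)\quad(j<n).
\]
Define $Q$ and $Q_j$ with $q$ in place of $p$, and let $L=P/Q$ and $L_j=P_j/Q_j$. These ratios take values in $[1/a,a]$. By Theorem~\ref{thm:lower}, it suffices to prove that $G(P,Q)\le F(\mu_3,\dots,\mu_3)$.

\subsection{Removing one client barely changes the likelihood ratio}

We use Alexandrov's inequality for permanents \cite{vL81}. It states that if $s_2,\dots,s_m\in\mathbb{R}^m$ have positive entries and $f\in\mathbb{R}^m$ is arbitrary, then
\begin{equation}\label{eq:AF}
\per(f,s_2,s_3,\dots,s_m)^2\ge\per(f,f,s_3,\dots,s_m)\,\per(s_2,s_2,s_3,\dots,s_m).
\end{equation}

\begin{lemma}\label{lem:perm}
For $n\ge3$, $j<n$, $\bz\in\calY^{n-1}$ and $z\in\calY$, we have $|L(\bz,z)-L_j(\bz)|\le3a^5/(n-2)$.
\end{lemma}
\begin{proof}
We first compare $L_i(\bz)$ and $L_j(\bz)$ for $i\ne j$. Let $m=n-1$, and identify an output law $s$ with the vector $(s(z_l)/q(z_l))_{l\le m}\in[1/a,a]^m$. Then $q$ becomes $\one$. Let $s_3,\dots,s_m$ be the laws $r_l$ with $l\ne i,j$, and let $B(f,g)=\per(f,g,s_3,\dots,s_m)$. Then
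\[
L_i(\bz)=\frac{B(p,r_j)}{B(\one,r_j)},\qquad L_j(\bz)=\frac{B(p,r_i)}{B(\one,r_i)}.
\]
Draw a permutation $\pi$ of $[m]$ with probability proportional to $\prod_{l\ge3}s_l(\pi_l)$. Then $B(f,g)/B(\one,\one)=\E[f(\pi_1)g(\pi_2)]$. The bilinear form $K(f,g)=-\Cov(f(\pi_1),g(\pi_2))$ is symmetric, and it is positive semidefinite by \eqref{eq:AF} with $s_2=\one$.

We now bound $K(f,f)$ for $f\in[1/a,a]^m$. Given $\pi$, put each $l\ge3$ into a set $J$ independently, with probability $1/(as_l(\pi_l))\in[a^{-2},1]$. The joint law of $(\pi,J)$ is proportional to
\[
a^{-|J|}\prod_{l\ge3,\ l\notin J}\big(s_l(\pi_l)-1/a\big).
\]
Condition on $J$ and on the $\pi_l$ with $l\ge3$, $l\notin J$. Then $(\pi_1,\pi_2)$ is a uniform pair of distinct elements from a set of size $|J|+2$. The conditional covariance of $f(\pi_1)$ and $f(\pi_2)$ is therefore at least $-a^2/(|J|+1)$. Their conditional means coincide, so these means have nonnegative covariance. Since $|J|$ stochastically dominates $\mathrm{Bin}(m-2,a^{-2})$,
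\[
K(f,f)\le\E\frac{a^2}{|J|+1}\le\frac{a^4}{m-1}.
\]
By the Cauchy--Schwarz inequality, $|K(f,g)|\le a^4/(m-1)$ for all $f,g\in[1/a,a]^m$. Now
\[
\frac{B(p,g)}{B(\one,g)}=\E\,p(\pi_1)-\frac{K(p,g)}{\E\,g(\pi_2)},
\]
and the first term does not depend on $g$. Thus $|L_i(\bz)-L_j(\bz)|\le2a^5/(n-2)$.

Return to the original laws, and let $R=\Sh(r_1,\dots,r_{n-1})$. Conditioning on the sender of the last report gives
\[
L(\bz,z)=\frac{p(z)R(\bz)+\sum_{i<n}r_i(z)P_i(\bz)}{q(z)R(\bz)+\sum_{i<n}r_i(z)Q_i(\bz)}.
\]
This is a weighted average of $p(z)/q(z)$ and the numbers $L_i(\bz)$. As $q\le ar_i$ and $R\le aQ_i$ for every $i$, the weight of $p(z)/q(z)$ is at most $a^2/(n-1)$. Hence $|L(\bz,z)-L_j(\bz)|\le\frac{a^3}{n-1}+\frac{2a^5}{n-2}$.
\end{proof}

\subsection{Stability of ternary randomized response}

For $j<n$, let $\nu'_j\in\calV$ be the law that Lemma~\ref{lem:five} gives for $\nu_{r_j}$. Fix a representation of $\nu'_j$ as a mixture of the five laws, and let $\zeta_j$ be the total weight of the laws other than $\mu_3$. The fictitious client $(r_n,\nu'_n,\zeta_n)$ is a copy of a client whose $\zeta_j$ is smallest. Put
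\[
\zeta=\frac{\lambda^2}{n^2}\sum_{j=1}^n\zeta_j .
\]

\begin{lemma}[Stability]\label{lem:stable}
We have $\|r_j-r_n\|_1\le2a^2\zeta_j$ for all $j$. Moreover, for a constant $c_1>0$,
\[
F(\mu_3,\dots,\mu_3)\ge(1+c_1\zeta)\,F(\nu'_1,\dots,\nu'_n).
\]
\end{lemma}
\begin{proof}
Let $\ell(u,v)=(a+1)\min\{u,v\}-\max\{u,v\}$ and $r^\circ(z)=\ell(p(z),q(z))$. The function $f(x,y)=|1-\ell(1+x,1+y)|$ is convex on each half of $\calK$. It vanishes on the support of $\mu_3$, and it is at most $a^2$ at the other vertices. By the homogeneity of $\ell$ and Lemma~\ref{lem:five},
\[
\|r_j-r^\circ\|_1=\E_{\nu_{r_j}}f\le\E_{\nu'_j}f\le a^2\zeta_j .
\]
The first claim follows from the triangle inequality and $\zeta_n\le\zeta_j$.

For $k=n$ we have $N=n/a$ and $\kappa=a$, and we may assume that $5a\eta\le\rho/2$. Replace the laws $\nu'_j$ by $\mu_3$ one at a time. At step $j$, use the notation of \eqref{eq:Delta} for the other $n-1$ arguments. By Lemma~\ref{lem:ternary} and $U,V\le an$, this step increases $nF$ by at least
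\[
\binom\lambda2\sigma^2\zeta_j(1-e^{-\rho/2})\Delta_3\ \ge\ \binom\lambda2\sigma^2\zeta_j(1-e^{-\rho/2})\frac{\E\Phi}{a^2n^2}.
\]
Before the step, $nF\le e^\eta\E\Phi\le2\E\Phi$ by \eqref{eq:eta}. So the step multiplies $F$ by at least $1+c_1\lambda^2\zeta_j/n^2$. The product of these factors is at least $1+c_1\zeta$.
\end{proof}

\subsection{The cost of the fictitious client}

\begin{lemma}\label{lem:cost}
There is a constant $C_1$ such that $F(\nu'_1,\dots,\nu'_n)\ge(1-C_1\zeta/n)\,G(P,Q)$.
\end{lemma}
\begin{proof}
For $j\le n$, let $P^{(j)}=\Sh\big(p,(r_i)_{i\le n,\,i\ne j}\big)$, and define $Q^{(j)}$ likewise. Thus $(P^{(n)},Q^{(n)})=(P,Q)$. Let $\br=(r_1,\dots,r_n)$. Shuffling a sample from $P_{\br}$ gives the law $\tilde P=\frac1n\sum_jP^{(j)}$, and in the same way $Q_{\br}$ gives $\tilde Q=\frac1n\sum_jQ^{(j)}$. By post-processing, \eqref{eq:GF} and Lemma~\ref{lem:five}, we have $G(\tilde P,\tilde Q)\le F(\nu'_1,\dots,\nu'_n)$.

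For every $s>0$ we have $\Phi(u,v)\ge\lambda us^{\lambda-1}-(\lambda-1)vs^\lambda$, with equality at $s=u/v$. Taking $s=L$ at each output gives
\[
G(\tilde P,\tilde Q)\ge\frac1n\sum_{j=1}^n\Lambda_j,\qquad\text{where }\Lambda_j=\lambda\,\E_{P^{(j)}}L^{\lambda-1}-(\lambda-1)\,\E_{Q^{(j)}}L^\lambda,
\]
and $\Lambda_n=G(P,Q)$.

Fix $j<n$. Let $w(s)=\lambda s^{\lambda-1}-(\lambda-1)s^\lambda$ and
\[
H_j(z)=\sum_{\bz\in\calY^{n-1}}\Phi(P_j(\bz),Q_j(\bz))\;w\Big(\frac{L(\bz,z)}{L_j(\bz)}\Big).
\]
Since $L$ is a symmetric function, we may place any chosen client's report last when computing its moments. This gives
\[
\Lambda_n=\sum_zr_j(z)H_j(z),\qquad\Lambda_j=\sum_zr_n(z)H_j(z).
\]
By Lemma~\ref{lem:perm}, the argument of $w$ is $1+O(1/n)$. Since $w(1)=1$, $w'(s)=\lambda(\lambda-1)s^{\lambda-2}(1-s)$ and $\lambda\le n$, we get, uniformly in $z$,
\[
H_j(z)=G(P_j,Q_j)\big(1+O(\lambda^2/n^2)\big).
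\]
In particular $G(P_j,Q_j)\le2\Lambda_n$. The signed measure $r_j-r_n$ has total mass zero, so
\[
|\Lambda_j-\Lambda_n|\le O(\lambda^2/n^2)\,\|r_j-r_n\|_1\,\Lambda_n\le C_1\frac{\lambda^2\zeta_j}{n^2}\,\Lambda_n,
\]
where the last step uses Lemma~\ref{lem:stable}. Averaging over $j$ proves the lemma.
\end{proof}

By Lemmas~\ref{lem:stable} and~\ref{lem:cost},
\[
\frac{F(\mu_3,\dots,\mu_3)}{G(P,Q)}\ge(1+c_1\zeta)\Big(1-\frac{C_1\zeta}n\Big)=1+\zeta\Big(c_1-\frac{C_1}n-c_1C_1\frac\zeta n\Big).
\]
Since $\zeta/n\le\lambda^2/n^2$, the right side is at least $1$ when $\lambda/n$ is small enough. This completes the proof of Theorem~\ref{thm:full}.

\appendix
\section{Proofs of the Claims in Remarks~\ref{rem:compare} and~\ref{rem:scope}}\label{app:remarks}

\paragraph{Comparison with \cite[Theorem 1]{GDD21}:} For integer $\lambda$, that theorem bounds $e^{(\lambda-1)\eps^*_{n,k}(\lambda)}$ by
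\[
1+\binom\lambda2\frac{4\gamma^2\sigma^2}{\bar k}+\sum_{j=3}^\lambda\binom\lambda j\gamma^j\,j\,\Gamma(j/2)\Big(\frac{2b^2(1+1/a)^2}{\bar k}\Big)^{j/2}+\Upsilon,
\]
where $\bar k=\lfloor\frac{k-1}{2a}\rfloor+1$ and $\Upsilon\ge0$. Let $4\le k\le n/2$. For any choice of the five laws, the binomial theorem gives
\[
F=1+\sum_{j=2}^\lambda\binom\lambda jA_j,\qquad A_j=\frac1n\,\E\frac{(U_k-V_k)^j}{V_k^{\,j-1}}.
\]
Since $V_k\ge n/2$, we have $A_2\le2k\chi/n^2\le4\gamma^2\sigma^2/\bar k$. Since $|X_i-Y_i|\le b$, integrating Hoeffding's tail bound gives $\E|U_k-V_k|^j\le j\,\Gamma(j/2)(2kb^2)^{j/2}$. Hence $A_j\le\gamma^jj\,\Gamma(j/2)(8b^2/k)^{j/2}$. Finally, $4\bar k\le2k/a+4\le k(1+1/a)^2$, so the comparison holds term by term.

\paragraph{The sampling rate in Theorem~\ref{thm:exact}(ii):} Let $\lambda=2$, and let $W$ be a sum of $k$ independent copies of $X$ under $\mu_2$. Then $F(\mu_2,\dots,\mu_2)=1+k\sigma^2/n^2$ and $F(\mu_1,\dots,\mu_1)=\E(1+W/n)^{-1}$. We have $\E W^3=k\sigma^4$, $\E W^4=3k^2\sigma^4+O(k)$, $\E|W|^5=O(k^{5/2})$ and $1+W/n\ge1/a$. Expanding to fourth order,
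\[
F(\mu_1,\dots,\mu_1)-F(\mu_2,\dots,\mu_2)=\frac{\sigma^4\gamma(3\gamma-1)}{n^2}+O(n^{-5/2}).
\]
By \eqref{eq:attain}, $\eps^*_{n,k}(2)>\eps_2(2)$ for fixed $\gamma>1/3$ and large $n$.

\paragraph{The window in Theorem~\ref{thm:all}(ii):} Let $a>2$, $k=2$, and let $n$ be large. By Theorem~\ref{thm:all} and continuity, there is a real order $\lambda=\lambda^*+O(1)$ with $\eps_2(\lambda)=\eps_3(\lambda)$. Put $\mu=(\mu_2+\mu_3)/2$, $\beta=\mu_2-\mu_3$ and $f(x,y)=\Phi(1+x/n,1+y/n)$. At this order,
\[
F(\mu,\mu)-F(\mu_2,\mu_2)=-\frac14\iint f(x+x',y+y')\,d\beta(x,y)\,d\beta(x',y').
\]
Expanding logarithms gives $f(x,y)=e^{t^*(x-y)/b}+O(1/n)$ and
\[
f(x+x',y+y')=f(x,y)f(x',y')\Big(1-\frac\lambda{n^2}(xx'-yy')+O(n^{-2})\Big).
\]
In particular $\int f\,d\beta=\psi(t^*)+O(1/n)=O(1/n)$. Therefore
\[
F(\mu,\mu)-F(\mu_2,\mu_2)=\frac{t^*}{4bn}\,(I_x^2-I_y^2)+O(n^{-2}),
\]
where $I_x=\int xe^{t^*(x-y)/b}\,d\beta$ and $I_y=\int ye^{t^*(x-y)/b}\,d\beta$. Here $I_y=b(1-e^{-t^*})/(a+2)>0$, and $I_x-I_y=b\psi'(t^*)>0$ by Lemma~\ref{lem:cross}. The difference is thus positive for large $n$, and \eqref{eq:attain} gives $\eps^*_{n,2}(\lambda)>\max\{\eps_2(\lambda),\eps_3(\lambda)\}$.

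\end{document}
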